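# Local Maxima of Unbounded Likelihoods in Semialgebraic Hidden Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the local maxima of a likelihood that may be unbounded. We treat every finite mixture whose class densities have the form $a\,e^{-q}$, with $a$ and $q$ nonnegative semialgebraic functions of the parameter and the observation. This covers Gaussian mixtures under arbitrary polynomial constraints, noisy blind source separation, and many heavy-tailed or discontinuous densities. The labels may be independent, or may form a homogeneous Markov chain or finite-range Markov field.

Suppose that the $T$ observations have bounded finite-dimensional densities and a bounded moment of positive order. We prove that, with probability $1-O(T^{-2})$, no local maximum exceeds the true log-likelihood by more than $O(\log T)$. No penalty, compactness or smoothness is needed for this bound. Its order cannot be improved over the class, and it can fail without semialgebraicity.

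Suppose in addition that the model is correctly specified, identifiable and upper semicontinuous on a compact neighbourhood of the truth, that the label parameter set is compact, and that every class has positive frequency. Then the highest local maximum eventually exists and is strongly consistent for the class parameters. The proof requires no description of the singularities.

## I. Introduction

We observe vectors $x_1,\dots,x_T\in\mathbb R^n$ governed by hidden labels $z=(z_1,\dots,z_T)\in\{1..K\}^T$. Conditionally on the labels, the observations are independent and $x_t$ has density $f_{z_t}(\cdot\mid\gamma)$. The parameter $\gamma\in\Gamma$ is common to all classes, so the class densities may be tied to each other. The labels have law $p(z\mid\pi)$, with $\pi\in\Pi$. As in [1], three cases are of main interest:

- independent, identically distributed labels, which give the ordinary mixture model;
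- a homogeneous Markov chain, which gives the hidden Markov model;
- a homogeneous Gibbs field with finitely many clique shapes, which gives the hidden Markov field of image analysis.

### Maximum Likelihood

The likelihood of $\theta=(\gamma,\pi)$ is

$$p(x_{1..T}\mid\theta)=\sum_z p(z\mid\pi)\prod_{t=1}^T f_{z_t}(x_t\mid\gamma).\tag{1}$$

It is already unbounded for two scalar Gaussian classes [2,3]. The paper [1] describes the singularities of multivariate Gaussian mixtures. It also shows that singularities persist in noisy source separation, where it leaves their full description aside, and removes them by an Inverse Wishart penalty.

The established consistency theorems for such models modify the problem. They constrain the scales [4,5] or penalize them [6–8]. Without modification, the classical theory provides a consistent local maximum near the true parameter [9], but does not compare it with distant ones.

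In practice, one often discards the runs of an algorithm that diverge and keeps the highest local maximum that remains. Chen and Tan [7] observe that this rule "lacks solid theoretical support"; see also [10, §3.2]. The rule is not valid in general. In Ferguson's example [13], the likelihood has a true maximum very close to a singularity, and this maximum is inconsistent.

Among earlier works, the closest to ours are the following. Tanaka and Takemura [5] show that extremely small lower bounds on the scales suffice for consistency in scalar location-scale mixtures. The papers [11,12] study how a Gaussian singularity attracts the EM algorithm. These arguments use the explicit form of the singularities. Our aim is a theorem for a whole class of models, including those whose singularities are unknown.

### Main Contributions

**Absence of degeneracy at local maxima.** Consider any semialgebraic model, any label law, and a sample in general position. At a local maximum, clipping the class densities between two powers of $T$ lowers the log-likelihood by at most $O(\log T)$ (Theorem 1).

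**A bound for all local maxima.** Under mild conditions on the label model and the data, every local maximum gains at most $O(\log T)$ over the true density, and loses an amount proportional to $T$ times its squared lack of fit (Theorem 2). The model may be misspecified or overfitted.

**Existence and consistency.** For a correctly specified model satisfying the identifiability and local compactness conditions of Theorem 3, the highest local maximum is strongly consistent for $\gamma$. It eventually equals the maximum likelihood estimator restricted to a compact neighbourhood of the truth.

**Source separation.** The conditions are verified for closed semialgebraic families of Gaussian or Student classes with distinct true components, and for the noisy separation model of [1] (Propositions 1 and 2).

## II. Semialgebraic models

A set is *semialgebraic* if it is described by finitely many polynomial equations and inequalities, combined by unions and intersections. A function is semialgebraic if its graph is. We use the basic theory in [14] freely.

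The condition on the class densities is the following.

**(C.1)** The set $\Gamma\subset\mathbb R^d$ is semialgebraic. For every $k$ and $\gamma$,

$$f_k(x\mid\gamma)=a_k(\gamma,x)\exp[-q_k(\gamma,x)]\tag{2}$$

is a probability density in $x$, where $a_k,q_k:\Gamma\times\mathbb R^n\to[0,\infty)$ are semialgebraic.

The functions need not be continuous, and $\Gamma$ need not be closed or bounded. Examples include:

- Gaussian classes whose means and regular covariances are semialgebraic in $\gamma$, such as factor analyzers, models with shared volumes or orientations, and source separation models;
- Student classes with fixed rational degrees of freedom;
- Laplace, inverse Gaussian and uniform classes;
- shifted gamma classes with fixed rational shape.

Different families may occur in the same mixture.

The condition on the labels is a polynomial bound on the Shtarkov sum [19].

**(C.2)** There is $c_0$ such that $\sum_z\sup_\pi p(z\mid\pi)\le T^{c_0}$ for all $T\ge2$.

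This holds whenever $p(z\mid\pi)$ depends on $z$ only through a statistic with polynomially many values, because each value contributes at most $1$ to the sum. In our three cases, take respectively the label counts, the first label together with the transition counts, and the counts of label patterns on each clique shape.

The data need not come from the model. We ask only the following.

**(C.3)** The sample has a density $p_0(x_{1..T})$. There are constants $\eta>0$ and $M_0,M_1,\dots$, independent of $T$, such that $\mathbb E|x_t|^\eta\le M_0$ and the joint density of any $r$ observations with distinct indices is at most $M_r$.

In particular, (C.3) holds for a hidden mixture with any label law, provided that its class densities are bounded and have a moment of positive order.

## III. Absence of degeneracy at local maxima

We first quantify general position. Let $\mathbb F\subset\mathbb R$ be a countable field containing the coefficients that describe $\Gamma$, the $a_k$ and the $q_k$. List all nonzero polynomials over $\mathbb F$ in finitely many vector variables as $P_1,P_2,\dots$. Suppose that $P_i$ has $r_i$ arguments in $\mathbb R^n$ and degree at most $d_i\ge1$. Put

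$$b=\lceil3/\eta\rceil,\qquad B_T=[-T^b,T^b]^n,\qquad e_i=d_i\,[\,r_i(nb+1)+2\,].$$

A sample is *$j$-generic* if it lies in $B_T$ and

$$|P_i(x_{t_1},\dots,x_{t_{r_i}})|\ge T^{-e_i}$$

for every $i\le j$ and all distinct indices $t_1,\dots,t_{r_i}$.

**Lemma 1.** Under (C.3), for each fixed $j$, the sample is $j$-generic with probability $1-O(T^{-2})$.

*Proof:* see Appendix (VII-A).

**Theorem 1 (Clipping inequality).** Assume (C.1). There is an integer $C$ with the following property. Let $T\ge C$, let the sample be $C$-generic, and let $w$ be any probability law on the labels. If $\gamma$ is a local maximum on $\Gamma$ of

$$L(\gamma)=\sum_z w(z)\prod_t f_{z_t}(x_t\mid\gamma),$$

then, for every $0<\varepsilon\le1$,

$$L(\gamma)\le\Big(\frac T\varepsilon\Big)^{C}\sum_z w(z)\prod_{t=1}^T\Big[\varepsilon+\min\{f_{z_t}(x_t\mid\gamma),T^C\}\Big].\tag{3}$$

*Proof:* see Appendix (VII-B).

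Local maxima are understood relative to $\Gamma$. They may lie on its boundary and need not be strict. The constant $C$ does not depend on $w$.

**Remark 1.** The idea of the proof is that a generic sample cannot hold a semialgebraic quantity at a scale beyond every power of $T$. If such scales occur, there is a direction inside the model that changes them and leaves the ordinary quantities almost fixed. The likelihood is strictly convex in this direction unless the extreme factors cancel.

We obtain the direction from a derivation on a field of generalized power series. Such derivations are standard in valued differential algebra [16]. Valued fields are also used in [17], for the different purpose of counting critical points of discrete likelihoods.

## IV. The highest local maximum

Let $F_T$ be the empirical distribution function of the sample, and let $F_k(\cdot\mid\gamma)$ be the distribution function of class $k$. We measure lack of fit by

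$$\Delta_T(\gamma)=\min_\alpha\ \sup_{y\in\mathbb R^n}\Big|F_T(y)-\sum_k\alpha_kF_k(y\mid\gamma)\Big|,$$

where $\alpha$ ranges over probability vectors. For two densities, write $h^2(f,g)=1-\int\sqrt{fg}$.

**Theorem 2 (Logarithmic bound).** Assume (C.1)–(C.3). There is a constant $C$ such that, for $T\ge C$, the following holds on an event of probability at least $1-CT^{-2}$. Every local maximum $\theta=(\gamma,\pi)$ of (1) satisfies

$$\log\frac{p(x_{1..T}\mid\theta)}{p_0(x_{1..T})}\le C\log T-\frac T4\,\Delta_T(\gamma)^2.\tag{4}$$

If the observations are i.i.d. with density $f_0$ and the fitted labels are i.i.d., then every local maximum also satisfies

$$\log\frac{p(x_{1..T}\mid\theta)}{p_0(x_{1..T})}\le C\log T-2T\,h^2(f_\theta,f_0),\qquad f_\theta=\sum_k\pi_kf_k(\cdot\mid\gamma).\tag{5}$$

*Proof:* see Appendix (VII-C).

Thus any local maximum that reaches the true likelihood has lack of fit $O(\sqrt{\log T/T})$. No identifiability is required, so this includes mixtures with too many classes.

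**Remark 2.** The order $\log T$ is optimal over the class, and semialgebraicity cannot simply be dropped. Following Ferguson's idea [13], take $K=1$ and

$$f(x\mid\gamma)=(1-\gamma)\mathbf 1_{[0,1]}(x)+\frac{\gamma}{\rho(\gamma)}\mathbf 1_{[\gamma,\gamma+\rho(\gamma)]}(x),\qquad 0<\gamma\le\tfrac12,$$

with $f(\cdot\mid0)=\mathbf 1_{[0,1]}$. For either choice of $\rho$ below, the likelihood of a uniform sample is upper semicontinuous and attains its maximum. At $\gamma=\min_tx_t$, its logarithm is at least $\log[\gamma/\rho(\gamma)]-O_P(1)$.

For $\rho(\gamma)=\gamma^3$, the model satisfies (C.1), and this lower bound is $2\log T-O_P(1)$. For $\rho(\gamma)=e^{-1/\gamma^2}$, the lower bound is of order $T^2$, and (4) fails.

### A. Existence and consistency of the solution

Now let the data come from the model at $(\gamma_0,\pi_0)$. We impose identifiability and local compactness.

**(C.4)** There is a compact set $\Gamma_0\subset\Gamma$ containing $\gamma_0$ such that:

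1. $\Gamma_0$ has a compact semialgebraic neighbourhood $V$ in $\Gamma$ on which every function $\gamma\mapsto f_k(x\mid\gamma)$ is upper semicontinuous;
2. whenever mixtures $\sum_k\alpha_k^jF_k(\cdot\mid\gamma_j)$ converge uniformly to a mixture $\sum_k\alpha_kF_k(\cdot\mid\gamma_0)$ with all $\alpha_k>0$, we have $\operatorname{dist}(\gamma_j,\Gamma_0)\to0$.

Typically, $\Gamma_0$ consists of the relabellings of $\gamma_0$.

**Theorem 3.** Assume (C.1), (C.2) and (C.4). Suppose also that:

- $\Pi$ is a compact metric space and each $p(z\mid\cdot)$ is continuous;
- the true class densities are bounded and have a moment of positive order;
- almost surely, the empirical frequency of each true label has a positive lower limit.

Then, almost surely for all large $T$, the likelihood (1) has a highest local maximum on $\Gamma\times\Pi$. The highest local maxima $(\hat\gamma_T,\hat\pi_T)$ are exactly the global maximizers on $V\times\Pi$. For any choice of them,

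$$\operatorname{dist}(\hat\gamma_T,\Gamma_0)\longrightarrow0\quad\text{almost surely}.$$

*Proof:* see Appendix (VII-D).

**Remark 3.** The frequency condition holds for i.i.d. labels with positive weights, for irreducible chains, and for homogeneous Gibbs fields with finite, finite-range potentials. No mixing property of the field is required. Samples of different sizes may be placed on a common probability space in any way.

**Remark 4.** The highest local maximum is defined without knowledge of $V$. Nevertheless, every limit law for the estimator restricted to $V\times\Pi$ is also a limit law for it. In particular, asymptotic normality and efficiency carry over wherever the regular theory [9,20] establishes them for the restricted estimator.

## V. Structured classes and mixed noisy observations

Let $\mathcal S_{++}$ denote the positive definite $n\times n$ matrices.

**Proposition 1.** Suppose that the classes are all Gaussian, or all Student with the same fixed rational degrees of freedom. Let their locations and scatter matrices range over a relatively closed semialgebraic set

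$$\Gamma\subset(\mathbb R^n\times\mathcal S_{++})^K.$$

If the true classes are distinct, then (C.1) and (C.4) hold, with $\Gamma_0$ the set of relabellings of $\gamma_0$ that belong to $\Gamma$.

*Proof:* see Appendix (VII-E).

Consider next the separation model of [1],

$$x_t=As_t+\epsilon_t,\qquad s_t\mid z_t=k\sim\mathcal N(\mu_k,R_k),\qquad \epsilon_t\sim\mathcal N(0,R_\epsilon).$$

Here $A$ is an unknown $n\times m$ matrix, and the noise is white and independent of the sources. Class $k$ has mean $A\mu_k$ and covariance

$$\Sigma_k=AR_kA^{\mathsf T}+R_\epsilon.$$

We allow any $A$, any means, and any positive semidefinite $R_k,R_\epsilon$ for which all the $\Sigma_k$ are regular.

**Proposition 2.** Suppose that the data come from this model and that the true pairs $(A\mu_k,\Sigma_k)$ are distinct. Suppose that the labels satisfy (C.2) and the label assumptions of Theorem 3. Then, almost surely for all large $T$, the unpenalized likelihood has a highest local maximum in the parameters $(A,R_\epsilon,(\mu_k,R_k)_k,\pi)$. Its fitted pairs $(A\mu_k,\Sigma_k)$ converge almost surely to the true pairs, up to relabelling.

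*Proof:* see Appendix (VII-F).

**Remark 5.** The matrix $A$ itself is not identifiable in this model. The proposition therefore concerns the class distributions of the observations.

## VI. Conclusion

For the semialgebraic models considered here, unboundedness contributes at most $O(\log T)$ to the log-likelihood at any local maximum. Under the assumptions of Theorem 3, choosing the highest local maximum is therefore a consistent procedure, for independent, Markov chain and Markov field labels alike.

The results do not say that an algorithm will find this maximum, and a penalty remains useful for preventing EM from diverging. The constants are not explicit. Families with a continuously estimated exponent, such as Student classes with free degrees of freedom, fall outside (C.1).

## VII. Appendix: Proofs of the lemmas, theorems and propositions

### A. Proof of Lemma 1

By Markov's inequality, the sample leaves $B_T$ with probability at most $M_0T^{-2}$.

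We use the Brudnyi–Ganzburg inequality [21]. For a nonzero polynomial $P$ of degree at most $d$ on a convex body in $\mathbb R^N$, the set where $|P|\le\lambda\sup|P|$ has relative volume at most $4N\lambda^{1/d}$.

The supremum of $|P_i|$ on $B_T^{r_i}$ is bounded below independently of $T$. Hence the subset where $|P_i|<T^{-e_i}$ has volume $O(T^{nbr_i-e_i/d_i})$. Multiplying by $M_{r_i}$ and by the number of index tuples, which is at most $T^{r_i}$, gives $O(T^{-2})$. Summing over $i\le j$ proves the lemma. ∎

### B. Proof of Theorem 1

We may assume $L(\gamma)>0$. Write

$$a_{kt}=a_k(\gamma,x_t),\qquad q_{kt}=q_k(\gamma,x_t).$$

In this proof, $\Pr$ and $\mathrm E$ refer to the posterior law of $z$, which is proportional to $w(z)\prod_tf_{z_t}(x_t\mid\gamma)$. Only labellings of positive posterior probability are considered.

Call $z$ *$c$-balanced* if there is a set $S$ of at most $c$ indices such that

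$$a_{z_tt}\le T^c\quad(t\notin S),\qquad \prod_{t\in S}a_{z_tt}\le T^c.$$

Since $f_k\le a_k$, such a labelling satisfies

$$\prod_tf_{z_t}(x_t\mid\gamma)\le (T/\varepsilon)^c\prod_t\big[\varepsilon+\min\{f_{z_t}(x_t\mid\gamma),T^c\}\big].$$

It therefore suffices to find an integer $c\ge1$ such that

$$\Pr(z\text{ is }c\text{-balanced})\ge\tfrac12\tag{6}$$

whenever $T\ge c$, the sample is $c$-generic and $\gamma$ is a local maximum. Then (3) holds with $C=c+1$.

Suppose that no such $c$ exists. For every $j\ge1$, choose a counterexample with $c=j$.

#### Step 1. A valued field in which the data are constants

Take the ultraproduct of these counterexamples along a nonprincipal ultrafilter. The symbols $T,x_t,w,\gamma$ now denote the resulting objects over the real closed field $\mathbb R^*$. The element $T$ exceeds every ordinary integer. The inequality (6) fails for every ordinary $c$, since $c$-balanced implies $j$-balanced for $j\ge c$.

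An object is *internal* if it comes from a sequence of ordinary objects. By Łoś's theorem, internal families indexed by observations or labellings have sums and maxima and obey the usual rules for finite families. In particular, Carathéodory's theorem gives the following reduction.

**(R)** Let $D$ be an ordinary integer. An internal weighted sum of vectors in $(\mathbb R^*)^D$, with nonnegative weights, equals a weighted sum of at most $D+1$ of those vectors, with nonnegative weights having the same total.

From now on, "finite" has its ordinary meaning. Define

$$\mathcal O=\{y\in\mathbb R^*:|y|\le T^c\text{ for some ordinary }c\}.$$

This is a convex valuation ring. Let $v$ be its valuation, with $v(0)=+\infty$. The value group $G$ is an ordered vector space over $\mathbb Q$. Thus $v(y)<0$ means that $|y|$ exceeds every $T^c$, and $v(y)>0$ means that $|y|$ is below every $T^{-c}$.

By genericity, every nonzero polynomial over $\mathbb F$, evaluated at finitely many observations with distinct indices, has valuation zero. The field generated over $\mathbb F$ by all data coordinates is consequently contained in $\mathcal O$. Extend it to a maximal subfield $\kappa$ of $\mathcal O$.

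We use the following form of Kaplansky's embedding theorem [15]; see also [16, Chapter 3].

> Let $\mathcal O$ be a convex valuation ring of a real closed field, with value group $G$, and let $\kappa$ be a maximal subfield of $\mathcal O$. Then $\kappa$ is real closed and maps isomorphically onto the residue field. The real closed field embeds in the Hahn field $\kappa((s^G))$ by a map that fixes $\kappa$ and preserves the order and the valuation.

The Hahn field consists of formal series $\sum_gc_gs^g$ with $c_g\in\kappa$ and well-ordered support. The valuation is the least exponent, and the sign is that of the leading coefficient.

We regard $\mathbb R^*$ as a subfield of $\mathbb H=\kappa((s^G))$. The symbol $o$ denotes an element of $\mathbb H$ of positive valuation, possibly zero and possibly different at each occurrence. Finite sums of such elements, and their multiples by elements of $\mathcal O$, are again of this form.

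#### Step 2. Only finitely many scales occur

Let $g$ be one of the functions $a_k,q_k$. Its graph is described by sign conditions on finitely many polynomials $P(\gamma,x,\lambda)$ over $\mathbb F$.

For each $t$, one of the polynomials $P(\gamma,x_t,\cdot)$ is nonzero and vanishes at $g(\gamma,x_t)$. Otherwise all signs would be constant near that point, and the fibre of the graph would contain an interval.

Since $x_t\in\kappa^n$, the coefficients $c_i$ of this polynomial lie in a fixed finite-dimensional $\kappa$-vector space spanned by monomials in $\gamma$. Nonzero elements with distinct valuations are linearly independent over $\kappa$. Hence only finitely many values $v(c_i)$ are possible.

In a vanishing sum of nonzero terms, two terms have equal valuation. So, if $g(\gamma,x_t)\ne0$, then

$$v\big(g(\gamma,x_t)\big)=\frac{v(c_i)-v(c_{i'})}{i'-i}$$

for some $i\ne i'$. It follows that the set $\Lambda\subset G\setminus\{0\}$ of nonzero valuations of the nonzero $a_{kt}$ and $q_{kt}$ is finite.

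The pairs $(k,t)$ for which $v(a_{kt})$, or $v(q_{kt})$, takes a given value form an internal set. Indeed, consecutive values $g<g'$ in $\Lambda\cup\{0\}$ are separated by comparison with a positive element of valuation $(g+g')/2$. Taking internal maxima, we obtain an ordinary integer $c_1\ge1$ such that

$$v(a_{kt})\ge0\ \Rightarrow\ a_{kt}\le T^{c_1},\qquad v(q_{kt})\ge0\ \Rightarrow\ q_{kt}\le T^{c_1}.\tag{7}$$

#### Step 3. Only finitely many observations lie on peaks

Call $(k,t)$ a *peak* if $v(a_{kt})<0$ and $v(q_{kt})\ge0$.

We first work over $\mathbb R$. For $Q\ge1$, let $\psi(Q)$ be the supremum of $\lambda r^n$ over all $\lambda,r>0$ for which, for some $k$ and some parameter, the inequalities $a_k\ge\lambda$ and $q_k\le Q$ hold on a ball of radius $r$. Put $\psi(Q)=0$ if there are none.

Because $f_k$ integrates to one, $\psi(Q)$ is at most $e^Q$ divided by the volume of the unit ball. Thus $\psi$ is finite, nondecreasing and semialgebraic. A semialgebraic function of one variable grows at most polynomially [14, §2.6], so

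$$\psi(Q)\le c_2Q^{c_2}\qquad(Q\ge1)$$

for some integer $c_2\ge1$. This bound transfers to $\mathbb R^*$.

Fix a class $k$ that has a peak. Let $\lambda$ be the smallest $a_{kt}$ over its peaks, and put $Q=T^{c_1}$. The set

$$W=\{y\in(\mathbb R^*)^n:a_k(\gamma,y)\ge\lambda,\ q_k(\gamma,y)\le Q\}$$

contains the corresponding observations. It contains no ball of radius $r=(2c_2Q^{c_2}/\lambda)^{1/n}$, and $v(r)>0$.

Let $P$ be the product of the nonzero polynomials in a description of $W$, scaled so that its largest coefficient has absolute value $1$. Each peak observation $x_t$ is joined to a point outside $W$ by a segment of length at most $r$. This segment contains a zero of $P$. Since the coefficients of $P$ and the coordinates of $x_t$ lie in $\mathcal O$, we get $P(x_t)=o$.

Let $D$ be the number of monomials of degree at most $\deg P$. Suppose that class $k$ had $D$ peaks. The matrix of these monomials at those observations would send the coefficient vector of $P$ to a vector with entries $o$. By Cramer's rule, its determinant would be $o$. But this determinant is a nonzero polynomial over $\mathbb Q$ in the observations, so it has valuation zero.

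This contradiction shows that the total number of peaks is finite.

#### Step 4. Differentiation inside the model

Among the $\kappa$-semialgebraic subsets of $\Gamma$ whose extension to $\mathbb R^*$ contains $\gamma$, choose one of least dimension $e$. By cell decomposition, we may write

$$\gamma=\varphi(u),$$

where $\varphi$ is a continuous $\kappa$-semialgebraic map from an open set of dimension $e$ into $\Gamma$. By minimality, the coordinates of $u$ are algebraically independent over $\kappa$. The case $e=0$ is allowed, with empty sums below.

Any $\kappa$-semialgebraic function $g$ on an open set containing $u$ is $C^2$ and has locally constant sign outside a hypersurface defined over $\kappa$. The point $u$ lies on no such hypersurface. Hence $g$ is $C^2$ near $u$, and it vanishes near $u$ if $g(u)=0$.

Let $\delta$ be a derivation of $\mathbb H$ that vanishes on $\kappa$. Put $\dot u=\delta u$ and $\ddot u=\delta^2u$. Then

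$$\delta(g(u))=\nabla g(u)\cdot\dot u,\qquad \delta^2(g(u))=\dot u^{\mathsf T}\nabla^2g(u)\,\dot u+\nabla g(u)\cdot\ddot u.\tag{8}$$

To check this standard chain rule, take the minimal polynomial of $g(u)$ over $\kappa(u)$ and clear denominators. This gives a polynomial $P$ over $\kappa$ with $P(u,g(u))=0$, whose derivative in the last variable is nonzero at that point. The function $P(\cdot,g(\cdot))$ vanishes near $u$. Differentiating this identity, and comparing with the result of applying $\delta$ to $P(u,g(u))=0$, gives the first formula. Applying the first formula to the partial derivatives of $g$ gives the second.

These facts apply to $a_k(\varphi(\cdot),x_t)$ and $q_k(\varphi(\cdot),x_t)$ for every $k,t$, because the data belong to $\kappa$. In particular, a factor with $a_{kt}=0$ vanishes near $u$.

When $a_{kt}>0$, let $J_{kt}$ and $H_{kt}$ be the gradient and Hessian at $u$ of

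$$\log a_k(\varphi(\cdot),x_t)-q_k(\varphi(\cdot),x_t).$$

These are internal families. Set $J_z=\sum_tJ_{z_tt}$ and $H_z=\sum_tH_{z_tt}$.

By Łoś's theorem, the internal function $L\circ\varphi$ is $C^2$ near $u$ and has a local maximum there. Therefore

$$\mathrm E\,J_z=0,\qquad \mathrm E\,(J_zJ_z^{\mathsf T}+H_z)\preceq0.\tag{9}$$

The matrix inequality remains valid over $\mathbb H$, since a negative semidefinite form over $\mathbb R^*$ is minus a sum of squares.

#### Step 5. A direction of convexity

Let $\Lambda'\subset G\setminus\{0\}$ be any finite set containing $\Lambda$. No nontrivial nonnegative rational combination of the elements $|g|$, $g\in\Lambda'$, vanishes. By Gordan's theorem of the alternative, there is a $\mathbb Q$-linear map $\chi:G\to\mathbb Q$ such that $\chi(g)$ has the same strict sign as $g$ for all $g\in\Lambda'$. Rescale $\chi$ to be integer-valued on $\Lambda'$.

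Define

$$\delta\Big(\sum_gc_gs^g\Big)=\sum_g\chi(g)c_gs^g.$$

This is a derivation that vanishes on $\kappa$. Comparing leading terms gives, for $y\ne0$,

$$\delta y=[\chi(v(y))+o]\,y,\qquad \delta^2y=[\chi(v(y))^2+o]\,y.\tag{10}$$

In particular, $\delta y=o$ and $\delta^2y=o$ whenever $v(y)\ge0$.

For $a_{kt}>0$, formula (8) gives

$$X_{kt}:=J_{kt}\cdot\dot u=\frac{\delta a_{kt}}{a_{kt}}-\delta q_{kt},$$

$$Y_{kt}:=\dot u^{\mathsf T}H_{kt}\dot u+J_{kt}\cdot\ddot u=\frac{\delta^2a_{kt}}{a_{kt}}-\Big(\frac{\delta a_{kt}}{a_{kt}}\Big)^2-\delta^2q_{kt}.$$

Put $N_{kt}=\chi(v(a_{kt}))$. Put $Q_{kt}=q_{kt}$ if $v(q_{kt})<0$, and $Q_{kt}=0$ otherwise. Both families are internal by Step 2. Let $c_3$ be an ordinary positive integer larger than $\chi(g)^2$ for all $g\in\Lambda$. Since $\chi(v(q_{kt}))\le-1$ when $Q_{kt}\ne0$, (10) yields

$$\begin{aligned}Q_{kt}=0:&\quad X_{kt}=N_{kt}+o,&&Y_{kt}=o,\\ Q_{kt}\ne0:&\quad X_{kt}\ge N_{kt}+\tfrac12Q_{kt}+o,&&Y_{kt}\ge-c_3Q_{kt}+o.\end{aligned}\tag{11}$$

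For a labelling $z$, define

$$N_z=\sum_tN_{z_tt},\qquad Q_z=\sum_tQ_{z_tt},$$

$$X_z=J_z\cdot\dot u,\qquad Y_z=\dot u^{\mathsf T}H_z\dot u+J_z\cdot\ddot u.$$

Apply (R) to the vectors $(J,H,N,Q)_{z_tt}$. It writes their sum as a finite combination with nonnegative weights of total $T$. Since $T\in\mathcal O$, the relations (11) also hold with the index $kt$ replaced by $z$.

Call $z$ *$\chi$-neutral* if $Q_z=0$ and $N_z=0$. There are three cases.

- If $z$ is $\chi$-neutral, then $X_z^2+Y_z=o$.
- If $Q_z=0$ and $N_z\ne0$, then $1\le|N_z|\le c_3T$, because $N_z$ is an internal sum of integers. Hence $X_z^2+Y_z=N_z^2+o\ge\frac12$.
- If $Q_z\ne0$, then $Q_z$ exceeds every ordinary power of $T$. Hence $X_z\ge Q_z/3$, and $X_z^2+Y_z\ge Q_z^2/9-c_3Q_z+o\ge\frac12$.

Apply (R) once more, now to the posterior expectation of

$$\big(J_z,\ J_zJ_z^{\mathsf T}+H_z,\ \mathbf 1\{z\text{ is not }\chi\text{-neutral}\}\big).$$

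We obtain finitely many labellings $z^i$ and probability weights $p_i$ with the same expectation. By (9),

$$0\ \ge\ \sum_ip_i\,(X_{z^i}^2+Y_{z^i})\ \ge\ \tfrac12\Pr(z\text{ is not }\chi\text{-neutral})+o.$$

Consequently,

$$\Pr(z\text{ is not }\chi\text{-neutral})=o.\tag{12}$$

#### Step 6. The extreme factors cancel

First apply Step 5 with $\Lambda'=\Lambda$, obtaining a map $\chi_0$. For a $\chi_0$-neutral labelling, put

$$S_z=\{t:v(a_{z_tt})\ne0\}.$$

Because $Q_z=0$, every index with $v(a_{z_tt})<0$ gives a peak. By Step 3, the negative terms of $N_z$ have total size bounded by an ordinary constant. Each positive term is at least $1$, and $N_z=0$. Thus $|S_z|\le c_4$ for an ordinary integer $c_4\ge1$ independent of $z$.

Now let $\Lambda'$ consist of all nonzero sums of at most $c_4$ elements of $\Lambda$, with repetitions allowed. Step 5 gives a second map $\chi_1$. If $z$ is neutral for both maps, then

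$$g_z=v\Big(\prod_{t\in S_z}a_{z_tt}\Big)$$

belongs to $\Lambda'\cup\{0\}$ and satisfies $\chi_1(g_z)=0$. Hence $g_z=0$, and the product lies in $\mathcal O$.

The labellings neutral for both maps form an internal set. The largest of their products is therefore at most $T^{c_5}$ for an ordinary $c_5$. By (7), all of them are $c$-balanced with $c=\max(c_1,c_4,c_5)$. By (12), they have posterior probability $1-o>\frac12$. This contradicts the failure of (6). ∎

### C. Proof of Theorem 2

Let $C_1$ be the constant of Theorem 1, and put

$$\tilde f_k(\cdot\mid\gamma)=\min\{f_k(\cdot\mid\gamma),T^{C_1}\}\,\mathbf 1_{B_T}.$$

In this section, $T$ is large and $c$ denotes constants independent of $T$, whose values may change.

**Lemma 2.** There are $\varepsilon=T^{-c}$ and a deterministic family $\mathcal U$ of at most $T^c$ functions, vanishing outside $B_T$, with the following property. For every $k$ and $\gamma$, some $U\in\mathcal U$ satisfies

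$$U\ge\tilde f_k+\varepsilon\ \text{ on }B_T,\qquad \int(U-\tilde f_k)\le T^{-2}.$$

*Proof.* The real field with exponentiation is o-minimal [22]. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components, and the family has finite Vapnik–Chervonenkis dimension [23, Chapters 3 and 5]. The functions (2) are definable in this structure.

Divide $B_T$ into $M^n$ equal closed cubes, and let $W=\{x:f_k(x\mid\gamma)>\lambda\}$. We claim that at most $cM^{n-1}$ cubes meet both $W$ and its complement, uniformly in $k,\gamma,\lambda$.

In each such cube, choose a face of least dimension that meets both sets. If it is an edge, it contains a boundary point of the trace of $W$ on its line. If it has dimension at least two, its relative boundary lies entirely in one of the two sets. Its relative interior then contains a connected component of the trace of the other set on its affine span.

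Each affine span therefore accounts for a bounded number of chosen faces. There are at most $cM^{n-1}$ such spans, and each face belongs to at most $2^n$ cubes. This proves the claim.

Integrating over $0\le\lambda<T^{C_1}$ shows that the oscillations of $\tilde f_k$ over the cubes have sum at most $cT^{C_1}M^{n-1}$. On each cube, set

$$U=\varepsilon\Big(1+\Big\lceil\varepsilon^{-1}\sup_{\text{cube}}\tilde f_k\Big\rceil\Big),$$

assigning shared faces in a fixed way. Then

$$\int(U-\tilde f_k)\le|B_T|\,(2\varepsilon+cT^{C_1}/M).$$

This is at most $T^{-2}$ when $M$ and $1/\varepsilon$ are suitable integer powers of $T$.

Finally, $U$ is determined by the answers to polynomially many questions of the form "does the supremum of $f_k(\cdot\mid\gamma)$ on this cube exceed $i\varepsilon$?" As $\gamma$ varies, the sets of cubes and thresholds with a positive answer form one definable family, independent of $T$. Sauer's lemma bounds the number of answer patterns by $T^c$. Take $\mathcal U$ to be the set of functions so obtained. ∎

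**Proof of (4).** We combine Lemma 2 with the Markov inequality argument used in minimum description length theory [18].

Put $\bar w(z)=\sup_\pi p(z\mid\pi)$. For $U\in\mathcal U$, the function $\bar U=U/(1+T^{-2})$ has integral at most one.

Fix $(U_1,\dots,U_K)\in\mathcal U^K$ and a labelling $z$ with class frequencies $\alpha_k$. Let $\bar F_z$ be the distribution function of the subprobability density $\sum_k\alpha_k\bar U_k$.

In each coordinate, choose $T+1$ grid points, including $\pm\infty$, with marginal mass at most $1/T$ between consecutive points. Let $D_z$ be the maximum of $|F_T-\bar F_z|$ on the product grid. By monotonicity,

$$\|F_T-\bar F_z\|_\infty\le D_z+n/T.\tag{13}$$

Complete each $\bar U_k$ to a probability law by placing its missing mass at an extra point, counted in no orthant. For independent observations with these laws, Hoeffding's inequality bounds the deviation $\xi$ at a grid point by $\mathbb P(|\xi|>r)\le2e^{-2Tr^2}$. Hence $\mathbb Ee^{T\xi^2}\le3$, and

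$$\int e^{TD_z^2}\prod_t\bar U_{z_t}(x_t)\,dx_{1..T}\le3(T+1)^n.\tag{14}$$

Define

$$Z(x_{1..T})=\sum_{(U_1,\dots,U_K)\in\mathcal U^K}\ \sum_z\bar w(z)\,e^{TD_z^2}\prod_t\bar U_{z_t}(x_t).$$

By (C.2), Lemma 2 and (14), we have $\int Z\le T^c$. By Markov's inequality and Lemma 1, there is an event of probability $1-O(T^{-2})$ on which the sample is $C_1$-generic and

$$Z(x_{1..T})\le T^{c+2}\,p_0(x_{1..T}).\tag{15}$$

Work on this event. Let $(\gamma,\pi)$ be a local maximum, and choose the functions $U_k$ that Lemma 2 associates with $\gamma$. Theorem 1, applied with $w=p(\cdot\mid\pi)$, gives

$$p(x_{1..T}\mid\theta)\le T^c\sum_zp(z\mid\pi)\prod_tU_{z_t}(x_t).\tag{16}$$

It remains to compare $\Delta_T(\gamma)$ with $D_z$. We have $\|\bar U_k-\tilde f_k\|_1\le2T^{-2}$. The grid point $(+\infty,\dots,+\infty)$ gives $1-\sum_k\alpha_k\int\bar U_k\le D_z$. Since $\tilde f_k\le f_k$,

$$\sum_k\alpha_k\|f_k-\tilde f_k\|_1=1-\sum_k\alpha_k\int\tilde f_k\le D_z+2T^{-2}.$$

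Together with (13), this shows that, for every $z$,

$$\Delta_T(\gamma)\le2D_z+c/T.$$

As $D_z\le1$, we get $T\Delta_T(\gamma)^2/4\le TD_z^2+c$. Using $\prod_tU_{z_t}\le e\prod_t\bar U_{z_t}$ in (16), we conclude that

$$p(x_{1..T}\mid\theta)\,e^{T\Delta_T(\gamma)^2/4}\le T^cZ(x_{1..T}).$$

Now (15) proves (4).

**Proof of (5).** Round each $\pi_k$ upwards to a multiple $\bar\pi_k$ of $T^{-2}$, and put $\Phi=\sum_k\bar\pi_kU_k$. There are at most $T^c$ possible functions $\Phi$. For i.i.d. labels, (16) gives

$$p(x_{1..T}\mid\theta)\le T^c\prod_t\Phi(x_t).$$

Moreover, $\int(\Phi-f_\theta)_+\le(1+2K)T^{-2}$. By the Cauchy–Schwarz inequality,

$$\rho_\Phi:=\int\sqrt{\Phi f_0}\le1-h^2(f_\theta,f_0)+c/T.$$

The variable $\prod_t\sqrt{\Phi(x_t)/f_0(x_t)}$ has expectation $\rho_\Phi^T$. By Markov's inequality and a union bound, it is at most $T^c\rho_\Phi^T$ for all $\Phi$ simultaneously, with probability at least $1-T^{-2}$. Squaring and taking logarithms proves (5). ∎

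### D. Proof of Theorem 3

The assumptions on the true class densities imply (C.3). Theorem 2 applies both to $\Gamma$ and to the semialgebraic submodel $V$.

Let $\mathcal M_T$ be the set of parameters that are local maxima on $\Gamma\times\Pi$ or on $V\times\Pi$, and whose likelihood is at least $p_0(x_{1..T})$. By (4) and the Borel–Cantelli lemma, almost surely

$$\sup_{(\gamma,\pi)\in\mathcal M_T}\Delta_T(\gamma)=O\big(\sqrt{\log T/T}\big).$$

Let $\beta_k^T$ be the empirical frequencies of the true labels. Conditionally on these labels, the observations are independent. The grid and Hoeffding argument used for (13)–(14) therefore gives

$$\Big\|F_T-\sum_k\beta_k^TF_k(\cdot\mid\gamma_0)\Big\|_\infty\longrightarrow0\quad\text{almost surely}.$$

Every subsequence of $\beta^T$ has a further subsequence converging to a vector with positive entries. Condition (C.4) now implies

$$\sup_{(\gamma,\pi)\in\mathcal M_T}\operatorname{dist}(\gamma,\Gamma_0)\longrightarrow0.\tag{17}$$

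For large $T$, all these $\gamma$ thus lie in the interior of $V$ relative to $\Gamma$.

The likelihood is upper semicontinuous on the compact set $V\times\Pi$, so it attains its maximum there. Since $\gamma_0\in V$, every maximizer belongs to $\mathcal M_T$. By (17), it is eventually a local maximum on $\Gamma\times\Pi$.

Conversely, any local maximum on $\Gamma\times\Pi$ that is at least as high belongs to $\mathcal M_T$. It therefore lies in $V\times\Pi$ and is one of those maximizers. This proves existence and the stated equality. Consistency follows from (17). ∎

### E. Proof of Proposition 1

Condition (C.1) follows from the formulas for the densities. The set $\Gamma$ is locally compact, $\Gamma_0$ is finite, and the densities are continuous in the parameter. We may therefore take for $V$ the intersection of $\Gamma$ with a finite union of small closed balls.

For the second part of (C.4), consider a sequence of mixtures converging as stated there. It converges weakly and is tight. From any subsequence, extract one along which the weights converge, to $\alpha'$ say.

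Each class is the law of $\mu+R^{1/2}Y$ for a fixed spherically distributed vector $Y$ with a density. If $\alpha'_k>0$, the laws of class $k$ are tight, so its locations and scatter matrices are bounded. Extract again so that they converge.

A singular limiting scatter matrix would give positive mass to a hyperplane, which the true mixture does not do. The limit is therefore a mixture of at most $K$ regular members of the family.

Distinct Gaussian densities are linearly independent [24], and so are distinct Student densities [25]. All $K$ true classes must consequently occur in this limit. Hence all $\alpha'_k$ are positive, and $\gamma_j$ converges along the subsequence to a relabelling of $\gamma_0$. This relabelling belongs to $\Gamma$ because $\Gamma$ is relatively closed. ∎

### F. Proof of Proposition 2

Let $\Gamma'$ be the set of families $(A\mu_k,\Sigma_k)_k$ produced by the model. It is semialgebraic by the Tarski–Seidenberg theorem.

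A family $(\nu_k,\Sigma_k)_k$ with regular $\Sigma_k$ belongs to $\Gamma'$ exactly when there is a subspace $E$ of dimension $\min(m,n)$ such that

$$\nu_k\in E,\qquad \Sigma_k=S_k+R_\epsilon,\qquad S_k\succeq0,\qquad R_\epsilon\succeq0,\qquad \operatorname{range}S_k\subset E.$$

Along a convergent sequence in $\Gamma'$, the matrices $S_k$ and $R_\epsilon$ are bounded, since they are dominated by $\Sigma_k$. The subspaces range over a compact Grassmannian. Passing to subsequences shows that $\Gamma'$ is relatively closed. Proposition 1 and Theorem 3 therefore apply to $\Gamma'$.

The map from the original parameters onto $\Gamma'$ is continuous. Any preimage of a highest local maximum on $\Gamma'\times\Pi$ is thus a local maximum in the original parameters.

Conversely, the original parametrization also satisfies (C.1), so Theorem 2 applies to it directly. The argument leading to (17) shows that, for large $T$, each of its local maxima with likelihood at least $p_0$ has its image in $V\times\Pi$. None can be higher than the maximum on that set.

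The highest local maxima in the original parameters are therefore exactly the preimages of those on $\Gamma'\times\Pi$. Their convergence follows from Theorem 3. ∎
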